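# Knockout comparison of partial likelihoods for cooperative estimation

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We study a connected sensor network in which each agent knows its observation model on only part of a set of $m$ hypotheses. Under the other hypotheses its data have an arbitrary unknown law. Observations are independent across agents and i.i.d. in time. We show that the partial likelihood averaging algorithm of Paritosh, Atanasov and Martínez can converge to a false hypothesis, and we replace its convergence theorem with three results on a knockout algorithm. First, for arbitrary likelihoods and any assignment covering the hypotheses, the output is almost surely eventually compatible with the true law, provided some hypothesis is. The error exponent is at least the Chernoff information to the nearest false hypothesis. Second, at every sample size, the worst-case error is at most $2e(m-1)$ times that of the best fusion center with the same partial models. These two results need storage linear in an agent's own hypothesis set and one scalar per link per round. Third, for assignments that separate all pairs of hypotheses, and under common-support and nonlattice conditions, we determine the exact asymptotics of the minimax error, including the constant. The algorithm attains them if one agent holds a precomputed table of offsets, which may be exponentially large.**

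## I. Introduction

A sensor network that locates a source on a fine grid must weigh many hypotheses. In most distributed learning rules, every agent models, stores and transmits all of them. Paritosh, Atanasov and Martínez [1] proposed assigning each agent a subset. Two hypotheses are then scored on the data of different sensors, and the scores need not be comparable. Moreover, an agent that lacks the true hypothesis has no model of its own data. This paper determines how accurately such a network can decide.

*Literature review:* Non-Bayesian learning with complete likelihoods was developed in [2], with convergence rates in [3]–[5]. Partial information sharing [6] restricts the messages but keeps complete local models. Scala et al. [7] observed that the decay rate of a belief can be inflated without changing any decision, so we measure performance by error probability. For complete likelihoods, bounds on the cost of decentralization appear in [8], and Carpentiero et al. [9] give exact asymptotics of the optimal Bayes error.

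Less is known for partial likelihoods. The main result of [1] asserts almost sure convergence under bounded log-likelihoods, with a connected set of agents for each hypothesis. It gives no error probabilities. The follow-up [10] assigns subsets of variables instead of subsets of hypotheses. The closest later work is that of Yao and Sundaram [11], whose agents have classifiers for subsets of the classes. They prove almost sure convergence and an asymptotic rate for a min-rule, with each agent keeping beliefs on all classes. We know of no earlier minimax error guarantee for the model of [1].

Several of our tools are classical. Tests against unknown alternatives go back to Hoeffding [12], and Barron [13] uses refining partitions. Li, Nitinawarat and Veeravalli [14] obtain optimal exponents for outlier detection with partly unknown laws on finite alphabets. The ratio of a universal predictor to a null likelihood is a standard e-value [15], [16]. Tournaments are common in hypothesis selection [17], [18].

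*Statement of Contributions:* We give a normalization-free algorithm that needs neither bounded likelihoods nor connected sets of agents for each hypothesis. For independent observations on a connected graph, Theorem 1 proves convergence with a Chernoff exponent that adapts to the unknown laws. It also bounds the worst-case error at every sample size by an explicit multiple of the centralized minimax error. Under separation and regularity conditions, Theorem 2 shows that this minimax error is asymptotic to $\kappa e^{-TC^*}/\sqrt T$, identifies $\kappa$ and $C^*$, and attains it using precomputed offsets. Thus exact asymptotics, obtained in [9] for fully specified models, remain available when the missing likelihoods are entirely unknown.

## II. Problem Formulation

Let $\mathcal N=\{1,\dots,n\}$ be the agents and $\Theta$ a set of $m$ hypotheses, with $n,m\ge2$. Agent $i$ observes $z_{i,1},z_{i,2},\dots$ in a Borel set $Z_i\subseteq\mathbb R^{d_z}$ with at least two points. It knows a density $p_i^\theta$, with respect to a fixed $\sigma$-finite measure, for each $\theta$ in a nonempty set $\Theta_i\subseteq\Theta$. The *holders* of $\theta$ are $\mathcal V(\theta)=\{i:\theta\in\Theta_i\}$. We use one symbol for a law and its density, and identify densities that define the same law.

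**Assumption 1** (Static graph). The communication graph $\mathcal G$ is fixed, undirected and connected.

**Assumption 2** (Coverage). Every hypothesis has a holder.

**Assumption 3** (Independent data). The observations are independent, and $z_{i,t}$ has a law $f_i$ that does not depend on $t$.

Write $f=(f_1,\dots,f_n)$ for the product law and $f^T$ for the law of $T$ samples. A hypothesis constrains only its holders:

$$\mathcal H_\theta=\{f: f_i=p_i^\theta\text{ for all }i\in\mathcal V(\theta)\}.$$

The true set is $\Theta^*(f)=\{\theta:f\in\mathcal H_\theta\}$. Any of its members could have generated the data, so the assigned models cannot distinguish among them. For a decision $\hat\theta_T$ based on $T$ samples per agent, put

$$\operatorname{err}_T(f)=\mathbb P_f\big(\hat\theta_T\notin\Theta^*(f)\big),\qquad R_T=\max_\theta\sup_{f\in\mathcal H_\theta}\mathbb P_f(\hat\theta_T\ne\theta).$$

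The *minimax error* $R_T^*$ is the infimum of $R_T$ over all randomized rules with access to all observations and all assigned likelihoods.

For two laws and $0<s<1$, define

$$c_s(f,g)=-\log\int f^{1-s}g^s,\qquad C(f,g)=\sup_{0<s<1}c_s(f,g).$$

The quantity $c_s$ is additive over independent coordinates and is positive unless $f=g$. Chernoff's theorem [19] states that

$$\int\min(f^T,g^T)\le e^{-TC(f,g)},\qquad -\frac1T\log\int\min(f^T,g^T)\to C(f,g).\tag{1}$$

We address two questions.

**Hypothesis assignment.** *How much accuracy does limited storage cost?* The relevant quantity is

$$C^*=\min_{\theta\ne\theta'}C(\theta,\theta'),\qquad C(\theta,\theta')=\sup_{0<s<1}\sum_{i\in\mathcal V(\theta)\cap\mathcal V(\theta')}c_s(p_i^\theta,p_i^{\theta'}).$$

Pairs attaining the minimum are *critical*. The assignment is *separating* if $C^*>0$, or equivalently if the sets $\mathcal H_\theta$ are pairwise disjoint.

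**Distributed inference on limited hypothesis sets.** *Can the network approach $R_T^*$ and also benefit from favorable laws?* For a given $f$, our benchmark is the Chernoff information to the nearest false hypothesis,

$$\Gamma(f)=\min_{\theta'\notin\Theta^*(f)}\ \sup_{0<s<1}\sum_{i\in\mathcal V(\theta')}c_s(f_i,p_i^{\theta'}),\tag{2}$$

with $\min\emptyset=\infty$. It is always positive. It counts every holder of $\theta'$, including those with no model of their true law.

## III. Designing the hypothesis assignment

Theorem 1 will show that $C^*$ is the optimal worst-case error exponent, which makes it a natural assignment objective.

### A. The cost of limited storage

Suppose the assignment selects from a complete family $(p_i^\theta)_{i\in\mathcal N,\theta\in\Theta}$. Let $C_{\rm full}$ be the value of $C^*$ when every $\Theta_i=\Theta$. Suppose also that $\bar c=\max_{i,\theta,\theta'}C(p_i^\theta,p_i^{\theta'})$ is positive and finite.

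**Proposition 1.** *Let $2\le k\le m$ and $\rho=k(k-1)/(m(m-1))$. Every assignment with all $|\Theta_i|\le k$ has $C^*\le\rho n\bar c$. If the $\Theta_i$ are independent uniform $k$-subsets and $0<\eta<1$, then*

$$\mathbb P\big(C^*<(1-\eta)\rho C_{\rm full}\big)\le m^2\exp\!\big(-\eta^2\rho C_{\rm full}/(2\bar c)\big).$$

*Proof.* The average number of common holders of a pair is at most $\rho n$, and each contributes at most $\bar c$. This proves the first claim.

For the second, fix a pair. Extend $c_s$ continuously to $[0,1]$ and choose $s$ maximizing $\sum_{i\in\mathcal N}c_s(p_i^\theta,p_i^{\theta'})$. Each term lies in $[0,\bar c]$ and is retained independently with probability $\rho$. The retained sum has mean at least $\rho C_{\rm full}$. Apply the multiplicative Chernoff bound and a union bound over pairs. □

For identical sensors and equidistant hypotheses, $C_{\rm full}=n\bar c$, so the bounds match as $n$ grows. The worst-case exponent is then essentially quadratic in the stored fraction $k/m$.

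### B. The cost of connected holders

The assignment program in [1] requires every $\mathcal V(\theta)$ to be connected. The standard bramble argument [20] shows why it is useful to remove this constraint.

**Proposition 2.** *Suppose the assignment is separating and every $\mathcal V(\theta)$ is connected. If $\mathcal G$ has treewidth $\mathrm{tw}$, some agent holds at least $m/(\mathrm{tw}+1)$ hypotheses. If $\mathcal G$ is a tree, some agent holds all $m$.*

*Proof.* In a tree decomposition, the bags meeting $\mathcal V(\theta)$ form a subtree. By separation these subtrees intersect pairwise, so by the Helly property they share a bag. In an optimal decomposition this bag has at most $\mathrm{tw}+1$ agents, and together they hold every hypothesis. If $\mathcal G$ is a tree, apply the Helly property directly to the sets $\mathcal V(\theta)$. □

## IV. Distributed decisions on partial hypotheses

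The algorithm compares two hypotheses at a time. An agent holding both reports their log-likelihood ratio. An agent holding only one may report evidence against it, but never evidence for it.

### A. Local statistics

For each $\theta\in\Theta_i$, agent $i$ accumulates $L_i(\theta)=\sum_{t\le T}\log p_i^\theta(z_{i,t})$. It also forms two measures of evidence against $\theta$.

The first compares $\theta$ with the agent's other models. Let $\mathcal P_i=\{p_i^\theta:\theta\in\Theta_i\}$. The agent's *label* $\hat x_i$ is the element of $\mathcal P_i$ with the largest likelihood, with ties broken in a fixed order. Choose $\beta_i\in(0,1)$ with $\int\sqrt{pp'}\le\beta_i$ for all distinct $p,p'\in\mathcal P_i$, and set

$$U_i(\theta)=\frac{\mathbf 1\{\hat x_i\ne p_i^\theta\}}{|\Theta_i|\,\beta_i^T}.$$

The second tests goodness of fit. Fix successively finer partitions $\Pi_1,\Pi_2,\dots$ of $Z_i$ that generate its Borel sets and satisfy $|\Pi_a|\le a$. They can be built from dyadic cubes by splitting one cell at a time. Divide time into blocks. Block $j$ has length $b_j=\lceil\log_2(j+1)\rceil$ and uses $\Pi_{a_j}$, where $a_j=\lceil\sqrt{b_j}\rceil$.

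Let $S_t$ be the cell containing $z_{i,t}$. If the current block $j$ has $u$ earlier samples, of which $N$ lie in $S_t$, Laplace's rule predicts that cell with probability $r_t=(N+1)/(u+|\Pi_{a_j}|)$. Set

$$W_i(\theta)=\prod_{t\le T}\frac{r_t}{p_i^\theta(S_t)}\in(0,\infty].$$

One histogram serves all of $\Theta_i$. It is reset after each block and occupies $o(\log T)$ bits.

The agent's *penalty* for $\theta$ is

$$\phi_i(\theta)=\log\left(1+\frac{U_i(\theta)+W_i(\theta)}{2nT}\right)\ge0.\tag{3}$$

### B. Partial likelihood knockout algorithm

For $x\in\mathcal P=\prod_i\mathcal P_i$, let $x^\theta$ be obtained by replacing $x_i$ with $p_i^\theta$ for all $i\in\mathcal V(\theta)$. Fix an *offset* $h:\mathcal P\to\mathbb R$ and put $\omega=\max h-\min h$. The default is $h=0$. Other offsets are needed only for the exact constant in Theorem 2.

With $V=\mathcal V(\theta)$ and $V'=\mathcal V(\theta')$, the antisymmetric match statistic is

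$$\begin{aligned}M(\theta,\theta')={}&\sum_{i\in V\cap V'}\big[L_i(\theta)-L_i(\theta')\big]-\sum_{i\in V\setminus V'}\phi_i(\theta)\\&+\sum_{i\in V'\setminus V}\phi_i(\theta')+h(\hat x^\theta)-h(\hat x^{\theta'}).\end{aligned}\tag{4}$$

An undefined sum counts as zero. Almost surely this does not occur in a match involving a true hypothesis, since its log-likelihoods and penalties are finite.

Fix a rooted spanning tree of $\mathcal G$, of depth $d$. Fix also a binary bracket of height $\lceil\log_2m\rceil$ whose leaves are the hypotheses.

> **Algorithm 1: Partial likelihood knockout at agent $i$**
>
> **Input:** observations $z_{i,1},\dots,z_{i,T}$ and likelihoods on $\Theta_i$.
>
> **Output:** a common decision $\hat\theta_T$ and beliefs on $\Theta_i$.
>
> 1. Update $L_i(\theta)$ and $\log W_i(\theta)$ after each observation.
> 2. At time $T$, compute (3) and mark every $\theta\in\Theta_i$ as alive.
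> 3. Process the bracket level by level. In each match, look for an alive $\theta\in\Theta_i$ in the left branch and an alive $\theta'\in\Theta_i$ in the right branch. Contribute the corresponding term of (4), or zero if there is neither.
> 4. Add the contributions along the spanning tree. The root adds the offset difference and broadcasts whether the total is negative. If so, the left contender is eliminated by its holders. Otherwise the right one is.
> 5. The holders of the last survivor $\hat\theta_T$ announce it. Set $p_{i,T}(\theta)=\mathbf 1\{\theta=\hat\theta_T\}$.

**Proposition 3.** *Let $h=0$, and let links carry $B\ge1$ scalars per direction per round. Agent $i$ stores $O(|\Theta_i|+B)$ scalars and its histogram. All agents obtain $\hat\theta_T$ within $\tau=\lceil m/B\rceil+2d(\lceil\log_2m\rceil+1)$ rounds after time $T$.*

*Proof.* By induction, each completed branch has one survivor, known to all its holders. Hence the contributions add up to (4).

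Split a level with $\ell$ matches into batches of size $B$. An agent at depth $j$ sends its partial sums for batch $l$ in round $l+d-j$. The outcomes reach everyone by round $l+2d-1$, so the level takes at most $\ell/B+2d$ rounds. There are $m-1$ matches in all, and the announcement takes $2d$ rounds. Only one batch in each direction is stored at a time. □

Repeating the knockout every $\tau$ rounds, on frozen copies of the statistics, gives a running decision with lag at most $2\tau$. For $h\ne0$, the root must also store $h$ and the assignment, track the survivors, and receive the $n$ labels.

### C. Performance guarantees

**Theorem 1.** *Let Assumptions 1–3 hold, and run Algorithm 1 with any fixed offset.*

*(a) If $\Theta^*(f)\ne\emptyset$, then*

$$\liminf_{T\to\infty}-\frac1T\log\operatorname{err}_T(f)\ge\Gamma(f)>0.$$

*Almost surely, for all large $T$, $\hat\theta_T\in\Theta^*(f)$ and all beliefs on false hypotheses are zero.*

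*(b) For every $T\ge1$,*

$$R_T\le2(m-1)\,e^{\omega+1/T}\,R_T^*.$$

*Moreover, $-T^{-1}\log R_T^*\to C^*$.*

*(c) Suppose no $\mathcal H_\theta$ is contained in another. Let $\Theta^*(f)\neq\emptyset$, $\Gamma(f)<\infty$ and $\eta>0$. There is a law $g$ with exactly one true hypothesis such that every sequence of centralized rules satisfies*

$$\max\{\operatorname{err}_T(f),\operatorname{err}_T(g)\}\ge e^{-T(\Gamma(f)+\eta)}\quad\text{for all large }T.$$

Part (c) is optimality in a two-point sense. A rule may do better at $f$ alone, but it cannot improve on $\Gamma(f)+\eta$ at both $f$ and $g$, even if it is told these two laws.

Exact asymptotics require one more assumption.

**Assumption 4** (Separation and regularity). The assignment is separating, and for each $i$ the laws in $\mathcal P_i$ are mutually absolutely continuous. For each critical pair, $\sum_{i\in V\cap V'}\log(p_i^{\theta'}/p_i^\theta)(z_{i,1})$ is nonlattice under $\theta$: it is not concentrated on any set $a+b\mathbb Z$.

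The constant comes from a finite *confusion graph*. Its vertex set is $\mathcal X=\mathcal P\cap\bigcup_\theta\mathcal H_\theta$. By separation, each vertex $x$ has a unique true hypothesis $\theta(x)$. Write $x\sim y$ if $\theta(x)\ne\theta(y)$ and $C(x,y)=C^*$.

For distinct vertices, $c_s(x,y)$ is strictly concave in $s$ and tends to zero at both endpoints. It therefore has a unique maximizer $s_{xy}=1-s_{yx}\in(0,1)$. Define

$$\sigma_{xy}^2=-\partial_s^2c_s(x,y)\big|_{s=s_{xy}},\qquad A_{xy}=\frac1{s_{xy}\sigma_{xy}\sqrt{2\pi}},$$

$$\Psi(w)=\sum_{x\in\mathcal X}\sum_{y\sim x}A_{xy}\,w_x^{1-s_{xy}}w_y^{s_{xy}},\qquad \kappa=\max_w\Psi(w),\tag{5}$$

where $w$ ranges over probability vectors on $\mathcal X$.

**Theorem 2.** *Under Assumptions 1–4, $\kappa>0$ and*

$$R_T^*=(\kappa+o(1))\,\frac{e^{-TC^*}}{\sqrt T}.$$

*There is an offset $h$, depending only on the assigned likelihoods and not on $T$, for which Algorithm 1 satisfies $R_T/R_T^*\to1$.*

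Thus, although the unknown laws form a nonparametric class, the worst case is asymptotically realized by agents whose data imitate one of their own models. If $s_{xy}=1/2$ on every edge, $\kappa$ is the largest eigenvalue of the weighted adjacency matrix $(A_{xy}\mathbf 1\{x\sim y\})$.

## V. Assignment and Estimation Examples

**Averaging can reject the truth.** Take two adjacent agents with $\Theta_1=\{\theta_1,\theta_2\}$ and $\Theta_2=\{\theta_1\}$. Let $p_1^{\theta_1}$, $p_1^{\theta_2}$ and $p_2^{\theta_1}$ be Bernoulli with parameters $0.1$, $0.2$ and $0.5$. Let $\theta_1$ generate the data. With positive priors, all assumptions of [1] hold. By [1, Eq. (16)], the unnormalized beliefs of that algorithm satisfy

$$\frac1T\log\mu_{1,T}(\theta)\to\frac1{|\mathcal V(\theta)|}\sum_{j\in\mathcal V(\theta)}\mathbb E\log p_j^\theta(z_{j,1})\quad\text{a.s.}$$

The limit is about $-0.509$ for $\theta_1$ and $-0.362$ for $\theta_2$. The normalized belief in the truth therefore tends to zero.

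The step that fails is [1, Eq. (19)], because entropy terms do not cancel between different sets of holders. The averaging algorithm minimizes its stated objective, but the minimizer need not generate the data. Algorithm 1 converges to $\theta_1$ by Theorem 1.

**Disjoint hypothesis sets.** In the Gaussian localization model of [1], different source positions give different laws at every sensor. Partition the positions among the agents. Then $C^*=0$, so no rule is uniformly consistent over all unknown laws. At the actual law, however, $\Theta^*(f)$ contains only the true position, and Theorem 1(a) gives exponentially small error.

**An exact constant without a table.** Let the agents be the points and the hypotheses the lines of a projective plane of order $q$, so $n=m=q^2+q+1$. Each agent holds the $q+1$ lines through it. Its models are Gaussian with identity covariance and means at pairwise distance $\Delta>0$. Every pair is critical, with $C^*=\Delta^2/8$. On each edge, $s_{xy}=1/2$ and $A_{xy}=2/(\Delta\sqrt{2\pi})$.

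A vertex with true line $\theta$ has a neighbor with true line $\theta'$ exactly when all points of $\theta'\setminus\theta$ carry the model of $\theta'$. Two such lines cannot meet outside $\theta$. They therefore all pass through one point of $\theta$, and the degree is at most $q$.

Conversely, fix a point $P$ and give every other point the model of the line joining it to $P$. The $q+1$ choices at $P$ form a clique. The spectral radius of the graph is thus $q$, and

$$R_T^*\sim\frac{2q}{\Delta\sqrt{2\pi T}}\,e^{-T\Delta^2/8}.$$

By the degree bound and Lemma 3 below, the default offset $h=0$ already attains this constant. Each agent stores $O(\sqrt m)$ hypotheses, and the communication graph can be any connected graph.

## VI. Proof of Convergence and Optimality

### A. Convergence and the finite-sample bound

**Lemma 1.** *Let $\theta\in\Theta_i$.*

*(i) If $f_i=p_i^\theta$, then $\mathbb Ee^{\phi_i(\theta)}\le1+1/(nT)$.*

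*(ii) For every law $f_i$ and $0<s<1$,*

$$\limsup_{T\to\infty}T^{-1}\log\mathbb Ee^{-s\phi_i(\theta)}\le-c_s(f_i,p_i^\theta).$$

*(iii) There are constants $K_T\to\infty$, common to all agents, such that $\hat x_i\ne p_i^\theta$ implies $\phi_i(\theta)\ge K_T$.*

*Proof.* Write $p=p_i^\theta$.

(i) Under $p$, any other model in $\mathcal P_i$ has likelihood at least that of $p$ with probability at most $\beta_i^T$. This is Markov's inequality for the square root of the likelihood ratio. Hence $\mathbb EU_i(\theta)\le1$.

Given the past, the mean of $r_t/p(S_t)$ is the total predicted probability of the cells with positive $p$-mass, which is at most one. Hence $\mathbb EW_i(\theta)\le1$, and (3) gives the claim.

(ii) Consider the first $u\le b_j$ samples of block $j$, with $a\le a_j$ cells and counts $N_1,\dots,N_a$. Then

$$\prod r_t=\left[\binom{u+a-1}{a-1}\frac{u!}{N_1!\cdots N_a!}\right]^{-1}\ge(b_j+1)^{-a_j}\prod f_i(S_t).$$

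Indeed, the binomial coefficient is the number of count vectors, and a multinomial probability is at most one.

Let $D_T=\sum_j a_j\log(b_j+1)$, summed over the blocks begun by time $T$. These blocks have total length at most $2T$, and $a_j\log(b_j+1)/b_j\to0$. Thus $D_T=o(T)$.

The partition $\Pi(t)$ used at time $t$ is deterministic. By independence and (3),

$$\mathbb Ee^{-s\phi_i(\theta)}\le(2nT)^se^{sD_T}\prod_{t\le T}\ \sum_{S\in\Pi(t)}f_i(S)^{1-s}p(S)^s.$$

Let $\nu=(f_i+p)/2$. Along the partitions, the step functions $f_i(S)/\nu(S)$ and $p(S)/\nu(S)$ are $\nu$-martingales bounded by 2. They converge almost everywhere to the densities of $f_i$ and $p$. By bounded convergence, the inner sum tends to $e^{-c_s(f_i,p)}$. Taking logarithms and Cesàro means proves (ii), also when $c_s=\infty$.

(iii) Take $K_T=\min_i\log\big(1+(2nT|\Theta_i|\beta_i^T)^{-1}\big)$. □

Now fix $f\in\mathcal H_\theta$ and $\theta'\ne\theta$, and put $I=V\cap V'$. Write the four terms of (4) as

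$$M(\theta,\theta')=-\Lambda-\Phi+\Phi'+H,\qquad \Lambda=\sum_{i\in I}\big[L_i(\theta')-L_i(\theta)\big].$$

Here $\Phi,\Phi'\ge0$ and $|H|\le\omega$. The variables $\Lambda,\Phi,\Phi'$ involve disjoint sets of agents and are independent. The term $H$ involves only agents outside $I$, because both label vectors are overwritten on $I$. Lemma 1(i) gives

$$\mathbb E_fe^\Phi\le e^{1/T}.\tag{6}$$

Define $G_T(\gamma)=\mathbb P_f(\Lambda\ge\gamma)$ and $\alpha_T=\mathbb E_f\min(1,e^\Lambda)$. They depend on the pair, but not on the choice of $f\in\mathcal H_\theta$.

**Lemma 2.** *Conditionally on the data outside $I$, the probability of $M(\theta,\theta')\le0$ is*

$$G_T(\Phi'-\Phi+H)\le e^{\omega+\Phi}\alpha_T.\tag{7}$$

*Moreover, $\alpha_T\le2R_T^*$ and $-T^{-1}\log\alpha_T\to C(\theta,\theta')$.*

*Proof.* The conditional probability follows from independence. For $b\ge0$ we have $\mathbf 1\{\Lambda\ge-b\}\le e^b\min(1,e^\Lambda)$. Taking $b=\omega+\Phi$ proves (7).

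Choose $g\in\mathcal H_\theta$ and $g'\in\mathcal H_{\theta'}$ that agree outside $I$. To do so, give both the laws $p_i^\theta$ on $V\setminus V'$, the laws $p_i^{\theta'}$ on $V'\setminus V$, and any common laws outside $V\cup V'$. Then $\int\min(g^T,g'^T)=\alpha_T$. Every rule has

$$\mathbb P_g(\hat\theta_T\ne\theta)+\mathbb P_{g'}(\hat\theta_T\ne\theta')\ge\int\min(g^T,g'^T).$$

This gives $\alpha_T\le2R_T^*$, and (1) gives the exponent. □

*Proof of Theorem 1.* (a) Suppose every true hypothesis has a positive match statistic against every false one. By induction, each branch containing a true hypothesis has a true survivor. Therefore

$$\operatorname{err}_T(f)\le\sum_{\theta\in\Theta^*(f)}\ \sum_{\theta'\notin\Theta^*(f)}\mathbb P_f\big(M(\theta,\theta')\le0\big).$$

For $0<s<1$, Markov's inequality and independence bound each term by

$$e^{s\omega}\,\mathbb Ee^{s\Lambda}\ \mathbb Ee^{s\Phi}\ \mathbb Ee^{-s\Phi'}.$$

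The first expectation equals $\exp(-T\sum_{i\in I}c_s(f_i,p_i^{\theta'}))$. The second is at most $e$ by (6). The third factors over $V'\setminus V$, and Lemma 1(ii) applies to each factor. The term thus has exponent at least $\sum_{i\in V'}c_s(f_i,p_i^{\theta'})$.

Optimize $s$ for each pair to obtain $\Gamma(f)$. The errors are summable in $T$, so the Borel–Cantelli lemma gives the almost sure statement.

(b) A hypothesis with a positive statistic against every opponent wins the knockout. A union bound, (6) and Lemma 2 give

$$\tfrac12\max_{\theta\ne\theta'}\alpha_T\le R_T^*\le R_T\le(m-1)e^{\omega+1/T}\max_{\theta\ne\theta'}\alpha_T.$$

Both claims follow.

(c) Let $\theta'$ attain the minimum in (2). Put $g_i=p_i^{\theta'}$ on $\mathcal V(\theta')$. Elsewhere put $g_i=(1-\delta)f_i+\delta\tilde f_i$, with some law $\tilde f_i\ne f_i$. For all but finitely many $\delta\in(0,1)$, none of these mixtures belongs to the corresponding $\mathcal P_i$.

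For such $\delta$, any $\theta''\in\Theta^*(g)$ has all its holders in $\mathcal V(\theta')$ and agrees with $\theta'$ at those holders. Then $\mathcal H_{\theta'}\subseteq\mathcal H_{\theta''}$, so $\theta''=\theta'$. Hence $\Theta^*(g)=\{\theta'\}$ is disjoint from $\Theta^*(f)$, and

$$\operatorname{err}_T(f)+\operatorname{err}_T(g)\ge\int\min(f^T,g^T).$$

Outside $\mathcal V(\theta')$ we have $g_i\ge(1-\delta)f_i$. Thus $C(f,g)\le\Gamma(f)-n\log(1-\delta)$, which is below $\Gamma(f)+\eta$ for small $\delta$. Apply (1). □

### B. Exact asymptotics

Let Assumption 4 hold, and put $\epsilon_T=e^{-TC^*}/\sqrt T$.

We first describe the edges of the confusion graph. If $\theta(x)=\theta\ne\theta'=\theta(y)$, then

$$C(x,y)\ge C(\theta,\theta')\ge C^*.\tag{8}$$

The supremum defining $C(\theta,\theta')$ is attained in $(0,1)$. Any difference between $x$ and $y$ outside $I$ therefore makes the first inequality strict. Consequently, $x$ has a neighbor with true hypothesis $\theta'$ exactly when

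$$\{\theta,\theta'\}\text{ is critical and }x_i=p_i^{\theta'}\text{ for all }i\in V'\setminus V.\tag{9}$$

That neighbor is $x^{\theta'}$. For any critical pair, some vertex satisfies (9), so $\kappa>0$.

We use the Bahadur–Rao formula [21] in the following form. Let $X_1,X_2,\dots$ be i.i.d. and nonlattice. Suppose $\psi(r)=\log\mathbb Ee^{rX_1}$ is finite near some $s>0$, with $\psi'(s)=0$. Then, for each fixed $\gamma\in\mathbb R$,

$$\mathbb P\Big(\sum_{t\le T}X_t\ge\gamma\Big)\sim\frac{e^{T\psi(s)-s\gamma}}{s\sqrt{2\pi T\psi''(s)}}.$$

This form follows by tilting with $e^{sX_1-\psi(s)}$ and applying the local limit theorem [22] to $u\mapsto e^{-su}\mathbf 1\{u\ge\gamma\}$. By continuity in $\gamma$, it also holds with strict inequality. For an edge $x\sim y$, it gives

$$\mathbb P_x\big(\log(y^T/x^T)\ge\gamma\big)=\big(A_{xy}e^{-s_{xy}\gamma}+o(1)\big)\epsilon_T.\tag{10}$$

The left side is $G_T(\gamma)$ for the pair $(\theta(x),\theta(y))$. Applying (10) in both directions shows that $\alpha_T=O(\epsilon_T)$ for critical pairs. For the other pairs, $\alpha_T=o(\epsilon_T)$ by Lemma 2.

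**Lemma 3.** *For every offset $h$, Algorithm 1 satisfies*

$$\limsup_{T\to\infty}\frac{R_T}{\epsilon_T}\le\max_{x\in\mathcal X}J_h(x),\qquad J_h(x)=\sum_{y\sim x}A_{xy}\,e^{s_{xy}(h(y)-h(x))}.$$

*Proof.* Fix $\theta$, $f\in\mathcal H_\theta$ and $\delta>0$. All error terms below are uniform in $f$. Let $x=\hat x^\theta$. This random vertex is the same for every opponent $\theta'$.

By (6) and (7), noncritical opponents contribute $o(\epsilon_T)$ to the union bound. Fix a critical opponent. The event $\{\Phi>\delta\}$ contributes at most

$$e^\omega\alpha_T\,\mathbb E\big[e^\Phi\mathbf 1\{\Phi>\delta\}\big]\le e^\omega\alpha_T\,\frac{e^{1/T}-1}{1-e^{-\delta}}=o(\epsilon_T).$$

Now suppose $\Phi\le\delta$, and take $T$ so large that $K_T>\delta$. By Lemma 1(iii), $\hat x_i=p_i^\theta$ throughout $V\setminus V'$. Hence $\hat x^{\theta'}=x^{\theta'}$. There are two cases.

If (9) fails, some agent in $V'\setminus V$ has a label other than $p_i^{\theta'}$, so $\Phi'\ge K_T$. The conditional probability in (7) is then at most $G_T(K_T-\delta-\omega)$. This is $o(\epsilon_T)$, since $G_T$ is nonincreasing and (10) holds for arbitrarily large fixed $\gamma$.

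If (9) holds, then $y=x^{\theta'}$ is a neighbor of $x$ and $H=h(x)-h(y)$. The conditional probability is at most

$$G_T\big(h(x)-h(y)-\delta\big)\le\big(e^\delta A_{xy}e^{s_{xy}(h(y)-h(x))}+o(1)\big)\epsilon_T.$$

The error term is uniform because the graph is finite.

Different opponents give different neighbors. Taking expectations and summing over opponents yields

$$\mathbb P_f(\hat\theta_T\ne\theta)\le\big(e^\delta\,\mathbb E_fJ_h(x)+o(1)\big)\epsilon_T.$$

Bound $J_h(x)$ by its maximum, take the supremum over $\theta$ and $f$, and let $T\to\infty$ and then $\delta\to0$. □

**Lemma 4.** *There is an offset with $\max_xJ_h(x)=\kappa$.*

*Proof.* On each connected component with an edge, choose a probability vector $w$ maximizing $\Psi$ on that component. Since $\Psi$ is additive over components and homogeneous of degree one, the largest of these maxima is $\kappa$.

Each maximizer is strictly positive on its component. Otherwise there are neighbors $x,y$ with $w_x=0<w_y$. Scale $w$ by $1-\delta$ and put mass $\delta$ on $x$. This loses $\delta\Psi(w)$ and gains at least a positive multiple of $\delta^{1-s_{xy}}$, contradicting maximality for small $\delta$.

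Set $h=\log w$ on each such component and $h=0$ elsewhere. Since $\sigma_{xy}=\sigma_{yx}$, we have $(1-s_{xy})(A_{xy}+A_{yx})=A_{xy}$. Therefore

$$\frac{\partial\Psi}{\partial w_x}=\sum_{y\sim x}A_{xy}(w_y/w_x)^{s_{xy}}=J_h(x).$$

At an interior maximum on the simplex, these derivatives are all equal. By Euler's identity their common value is $\Psi(w)$. Isolated vertices have $J_h=0$. □

The lower bound uses a Bonferroni argument, as in [9], here allowing several laws to share a hypothesis.

**Lemma 5.** $\liminf_{T\to\infty}R_T^*/\epsilon_T\ge\kappa$.

*Proof.* Work on a component attaining $\kappa$, with its positive maximizer $w$. For an edge $\xi=\{x,y\}$, put $F_\xi=\min(w_xx^T,w_yy^T)$. Any decision is wrong for at least one endpoint of every edge. Hence every rule satisfies

$$\begin{aligned}R_T&\ge\sum_xw_x\,\mathbb P_x\big(\hat\theta_T\ne\theta(x)\big)\ge\int\max_\xi F_\xi\\&\ge\sum_\xi\int F_\xi-\sum_{\xi\ne\xi'}\int\min(F_\xi,F_{\xi'}).\end{aligned}\tag{11}$$

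Split $\int F_\xi$ according to which term is smaller, and apply (10) in both directions. This gives

$$\int F_\xi=\big((A_{xy}+A_{yx})\,w_x^{1-s_{xy}}w_y^{s_{xy}}+o(1)\big)\epsilon_T.$$

The first sum in the last line of (11) is therefore $(\kappa+o(1))\epsilon_T$.

It remains to bound the overlaps. Let $\xi=\{x,y\}$, and let $v$ be an endpoint of $\xi'$ outside $\xi$. Since $\theta(x)\ne\theta(y)$, we may name the endpoints so that $\theta(v)\ne\theta(x)$. Put $s=s_{xy}$ and $s'=s_{xv}$. A minimum is at most any weighted geometric mean, so

$$\int\min(F_\xi,F_{\xi'})\le\int\min(x^T,y^T,v^T)\le\zeta^T,\qquad \zeta=\int\sqrt{x^{1-s}y^s\cdot x^{1-s'}v^{s'}}.$$

By Cauchy–Schwarz and (8),

$$\zeta\le e^{-(C^*+C(x,v))/2}\le e^{-C^*}.$$

Suppose equality holds throughout. Then $x^{1-s}y^s$ and $x^{1-s'}v^{s'}$ are proportional and have the same integral, so they are equal. Thus $v/x=(y/x)^{s/s'}$ almost everywhere on the common support. The function $r\mapsto\mathbb E_x(y/x)^r$ then equals one at $0$, $1$ and $s/s'$. It is strictly convex where finite, so $s=s'$ and $v=y$, a contradiction.

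Hence $\zeta<e^{-C^*}$, and each of the finitely many overlaps is $o(\epsilon_T)$. □

*Proof of Theorem 2.* With the offset of Lemma 4, Lemmas 3 and 5 give

$$(\kappa-o(1))\epsilon_T\le R_T^*\le R_T\le(\kappa+o(1))\epsilon_T.\qquad\square$$

## VII. Conclusion

For independent observations, a knockout with one-sided penalties learns from partial likelihoods under any covering assignment, provided some hypothesis is true. Its exponent adapts to the unknown laws, and with zero offsets its worst-case error is within a factor $2e(m-1)$ of the centralized minimax error. Under Assumption 4, suitable offsets bring this ratio to one asymptotically.

The algorithm uses a spanning tree and delivers its decision after a fixed delay. The histogram schedule favors small memory, so the exponent in Theorem 1(a) may be approached slowly. The two minimax bounds do not depend on that schedule. Whether the exact constant can always be attained with storage linear in each agent's hypothesis set remains open.
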